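# The PathSketch for Almost Relative Error Total Variation between Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an oblivious linear sketch that embeds Gaussian kernel density estimates, under the $L_1$ (total variation) distance, into $\ell_1$. It has $(1+\varepsilon)$-relative error up to an additive term $\alpha$. For fixed $\varepsilon$, a point of $\mathbb R^d$ with norm at most $R$ is sketched in time $d\cdot\exp(\tilde O(R+\sqrt{\log(1/\alpha)}))$. The sketch stores a very large Gaussian sample as the paths of a small layered graph, and hypercontractivity shows that this sample is almost as good as an independent one.

A data-dependent version needs no bound on the radius. For $\alpha=1/\mathrm{poly}(n)$, it approximates the distance between any two $n$-point estimates in time $n^{1+o(1)}d/\varepsilon^2$, which is almost linear in the input size. Under the Hitting Set Conjecture, the same guarantee for the Hellinger distance or the KL divergence requires essentially quadratic time.

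## 1 Introduction

A kernel density estimate turns a finite data set into a smooth distribution. Let $\gamma_x$ be the density of $N(x,I_d)$. A *point set* $P\subset\mathbb R^d$ carries nonnegative weights $P(x)$ that sum to one, and its estimate is
$$\mathrm{kde}_P=\sum_x P(x)\,\gamma_x .$$
After a linear change of coordinates, this describes every Gaussian mixture whose components share a nonsingular covariance matrix.

The $L_2$ distance between two such estimates is, up to scaling, the *kernel distance* for the kernel $\exp(-\|x-z\|^2/4)$. Phillips and Tai [PT20] showed how to estimate it with relative error $\varepsilon$ and a very small additive error $\alpha$. Each point of a bounded domain is sketched separately, and the sketches are averaged. Their method, like the tensor sketch it builds on [AKK+20], depends on the inner product structure of $L_2$.

**The $L_1$ distance and data set embeddings.** The distance that determines how well two distributions can be told apart is
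$$D_1(P,Q)=\int|\mathrm{kde}_P-\mathrm{kde}_Q| ,$$
which is twice their total variation distance. It is a standard measure of error in density estimation [DL01].

The kernel distance is not a proxy for it, in either direction. For two sets of $n$ equally weighted points, all far apart, $D_1\approx2$ while the kernel distance is about $\sqrt{2/n}$. If instead $P$ is the origin and $Q$ consists of the $2d$ signed basis vectors, the kernel distance is at least $1-e^{-1/4}$. Here the $\chi^2$-divergence is $(\cosh 1-1)/d$, so $D_1\le 1/\sqrt d$.

Unlike the kernel distance, $D_1$ has no closed form. Sampling from $(\mathrm{kde}_P+\mathrm{kde}_Q)/2$ estimates it within $\varepsilon D_1+\alpha$ in time $O(nd/(\varepsilon\alpha))$. This is quadratic for $\alpha=1/n$, the scale at which one data point matters, and it gets worse below that scale. Evaluating both densities at independent Gaussian points gives an oblivious embedding, with $O(e^{R^2}/\alpha^2)$ coordinates for data of radius $R$. We show that both polynomial factors in $1/\alpha$ can be avoided.

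**Our Results.** We count operations on real numbers. Exponentials, floors, and Gaussian, Cauchy or uniform samples have unit cost.

The first result (Theorem 4) is a random map $G$, the PathSketch. Let $F(P)=\sum_xP(x)G(x)$. For any $P,Q$ in the ball of radius $R$, with probability $9/10$,
$$\bigl|\,\|F(P)-F(Q)\|_1-D_1(P,Q)\,\bigr|\le\varepsilon D_1(P,Q)+\alpha .$$
Put $q=R^2+2\ln(2/\alpha)$. For fixed $\varepsilon$, computing $G(x)$ takes time $d\,e^{O(\sqrt{q\log q})}$, compared with $O(d\,e^{q})$ for independent points. For example, if $\alpha=n^{-O(1)}$ and $R=O(\sqrt{\log n})$, the time per point is $d\,n^{o(1)}$.

The second result (Theorem 7) assumes nothing about the radius, separation or weights of the $n$ input points. For $\alpha\le\varepsilon$, it estimates $D_1$ within $\varepsilon D_1+\alpha$ in time
$$\frac{nd}{\varepsilon^2}\cdot\Bigl(\frac n\alpha\Bigr)^{o(1)} .$$
The overhead is $n^{o(1)}$ even for $\alpha=\exp(-\log^{1.3}n)$.

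The third result (Theorem 8, in the appendix) shows that the choice of distance matters. Under the Hitting Set Conjecture, no truly subquadratic algorithm has this guarantee for the squared Hellinger distance or the KL divergence.

The overheads are subpolynomial rather than polylogarithmic, the additive term remains, and the oblivious sketch is exponential in a power of $1/\varepsilon$. The constants have not been optimized.

**Implications.** For fixed $\varepsilon$, the sketch of a point set can be compressed to a constant number of reals and maintained under insertions and deletions. Because $F$ maps into $\ell_1$, it also supports nearest neighbor search among point sets under $D_1$. Section 4 gives the details.

### 1.1 Comparison to Other Recent Work on Total Variation and Sketching

**Approximate total variation.** Relative error algorithms are known for two product distributions [FGJW23, ABG26] and for two Gaussians [BFS25]. For mixtures of discrete product distributions, the algorithm of [FFYZ26] is exponential in the number of components. Bhattacharyya, Cormode, Fu and Meel [BCFM26] recently made this dependence polynomial. These algorithms need no additive term.

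For a kernel density estimate, the number of components is the size of the data. We know of no earlier algorithm that is almost linear in this number, in high dimension, when the distance is polynomially small.

**Sketches of densities.** Mahalanabis and Štefankovič [MS08] sketch $L_1$ distances between mixtures by integrating against Cauchy motion. Their algorithms handle piecewise polynomial densities on the line.

**Sketches of tensors in $\ell_1$.** Li, Woodruff and Yasuda [LWY21] estimate the $\ell_1$ norm of a tensor of order $a$ from a sketch whose size includes a factor $2^{O(a^2)}$. With one mode per coordinate, this factor is $2^{O(d^2)}$, and their decoder is not a norm. Swartworth and Woodruff [SW24] give fast $\ell_1$ embeddings for tensors of small order.

**Borrowed techniques.** We use the subsample-and-hash scheme of [VZ12], with the randomly shifted levels of [LWY21]. Our sample is a Gaussian trellis code, related to [VO74, JB12]. The fractional moment calculation that starts its analysis is standard in channel resolvability [Hay11]. The new step combines it with hypercontractivity to show that this sample can replace independent subsampling, in every dimension and with a small loss.

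## 2 The PathSketch and its Properties

Write $\gamma=\gamma_0$ and
$$\psi_x(y)=\gamma_x(y)/\gamma(y)=\exp(\langle x,y\rangle-\|x\|^2/2).$$
For a function $\phi$ on $\mathbb R^d$, the mean $\mathsf E\phi$ and the norms $\|\phi\|_p$ are taken under $N(0,I_d)$. Throughout, $X=P\cup Q$ and $w_x=P(x)-Q(x)$, so $\sum_x|w_x|\le2$. We set
$$f=\sum_{x\in X}w_x\gamma_x,\qquad h=\sum_{x\in X}w_x\psi_x,\qquad D=D_1(P,Q)=\int|f|=\mathsf E|h| .$$

**Gaussian paths.** Fix integers $N\ge2$ and $b\ge1$. A *path system* of width $N$ and length $b$ consists of independent standard Gaussian vectors $Z_t(i,j)\in\mathbb R^d$, for $t\in[b]$ and $i,j\in[N]$. A *path* $u=(u_0,\dots,u_b)\in[N]^{b+1}$ defines the point
$$Y_u=\frac1{\sqrt b}\sum_{t=1}^bZ_t(u_{t-1},u_t).$$
Each of these $N^{b+1}$ points is standard Gaussian, and $\psi_x$ factors along its path:
$$\psi_x(Y_u)=e^{-\|x\|^2/2}\prod_{t=1}^b\exp\bigl(\langle x,Z_t(u_{t-1},u_t)\rangle/\sqrt b\bigr).\tag{1}$$

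**Hashing the paths.** We use the hash family of TensorSketch [Pag13]. Fix an integer $k$. For $0\le t\le b$, take independent uniformly random functions $H_t:[N]\to\mathbb Z_{N^k}$ and $\sigma_t:[N]\to\{\pm1\}$. Let $H(u)=\sum_tH_t(u_t)$ and $\sigma(u)=\prod_t\sigma_t(u_t)$. For a vector $v$ indexed by paths, define $Sv\in\mathbb R^{N^k}$ by
$$(Sv)_i=\sum_{u:H(u)=i}\sigma(u)v(u).$$

**Lemma 1.** *Let $v$ be a fixed vector with $\|v\|_0$ nonzero entries. Then $\|Sv\|_1\le\|v\|_1$, and*
$$\mathsf E\|Sv\|_1\le N^{k/2}\|v\|_2,\qquad \mathsf E\bigl[\|v\|_1-\|Sv\|_1\bigr]\le\|v\|_1\|v\|_0/N^k .$$
*If $v(u)=\psi_x(Y_u)$, then $Sv$ can be computed in time $O(bN^2(d+N^k))$.*

*Proof.* The first claim is the triangle inequality. For $u\ne u'$ we have $\mathsf E\,\sigma(u)\sigma(u')=0$ and $\Pr[H(u)=H(u')]=N^{-k}$. Thus $\mathsf E\|Sv\|_2^2=\|v\|_2^2$, and Cauchy–Schwarz gives the second claim.

The loss $\|v\|_1-\|Sv\|_1$ is at most the total magnitude of the nonzero entries that collide with another nonzero entry. This gives the third claim.

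To compute $Sv$, process the layers in order. For each last vertex $u_t$ and each partial hash value, store the signed sum of the partial products in (1). Extending this table by one layer takes $O(N^2d+N^{k+2})$ operations. ∎

**The PathSketch.** The parameters are integers $k$, $J$ and $N$. Choose $b_0$ uniformly from $[k]$. The *levels* are $b=b_0,\,b_0+k,\dots,b_0+(J-1)k$. Each level has an independent path system $Y^{(b)}$ of width $N$ and length $b$, and an independent hash $S_b$. The sketch is the concatenation
$$G(x)=\Bigl(S_b\bigl(N^{-(b+1)}\psi_x(Y^{(b)}_u)\bigr)_u\Bigr)_{b}\in\mathbb R^{JN^k}.$$

### 2.1 Concentration Bounds for Gaussian Paths

Let $U_\tau\phi(y)=\mathsf E\,\phi(\tau y+\sqrt{1-\tau^2}\,Z)$, where $Z$ is standard Gaussian. Nelson's hypercontractive inequality [Nel73] states that, for $0\le\tau\le1$ and $\theta>0$,
$$\|U_\tau\phi\|_{1+\theta}\le\|\phi\|_{1+\tau^2\theta}.\tag{2}$$

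The next lemma is the key to both algorithms. Under the hypothesis of part (a), even independent sampling may need about $N^{b-1}$ points. A path system therefore loses only a factor $N^2$, although it is described by just $bN^2$ vectors.

**Lemma 2.** *Let $\phi\ge0$ be measurable with mean $\mu>0$, and let $\hat\phi=N^{-(b+1)}\sum_u\phi(Y_u)$.*

*(a) If $\phi\le N^{b-1}\mu$, then $\mathsf E|\hat\phi-\mu|\le(b+1)\sqrt b\,N^{-1/(2b)}\mu$.*

*(b) If $\phi\le N^{b/2}\mu$ and $N\ge(b+1)^2$, then $\mathsf{Var}\,\hat\phi\le\mu^2$.*

*Proof.* Scale so that $\mu=1$. Suppose that $0<\theta\le1$, $\phi\le A$ and $A^{1+\theta}\le N^b$. We first prove that
$$\mathsf E\,\hat\phi^{\,1+\theta}\le\exp\bigl((b+1)^2N^{-\theta}/2\bigr).\tag{3}$$

Fix a path $u$, and let $\mathcal F$ be generated by the $b$ Gaussian vectors on its edges. For $I\subseteq[b]$, let $\phi_I$ be the conditional expectation of $\phi(Y_u)$ given its vectors at the steps in $I$. Let $c(I)$ be the number of maximal runs of consecutive integers in $I$.

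Suppose that $u'$ shares an edge with $u$ at exactly the steps in $I$. Then $\mathsf E[\phi(Y_{u'})\mid\mathcal F]=\phi_I$. Such a path agrees with $u$ at $|I|+c(I)$ specified vertices, so
$$\mathsf E[\hat\phi\mid\mathcal F]\le\sum_IN^{-|I|-c(I)}\phi_I .$$
Now use symmetry among the paths, Jensen's inequality, and the subadditivity of $z\mapsto z^\theta$:
$$\mathsf E\,\hat\phi^{\,1+\theta}=\mathsf E\bigl[\phi(Y_u)\hat\phi^{\,\theta}\bigr]\le\sum_IN^{-\theta(|I|+c(I))}\,\mathsf E\bigl[\phi(Y_u)\phi_I^\theta\bigr]=\sum_IN^{-\theta(|I|+c(I))}\,\mathsf E\,\phi_I^{1+\theta}.$$

Put $\rho=|I|/b$. The variable $\phi_I$ is $U_{\sqrt\rho}\,\phi$ evaluated at a standard Gaussian point. Since $\mathsf E\phi^{1+\rho\theta}\le A^{\rho\theta}$ and $A\ge1$, inequality (2) gives
$$\mathsf E\,\phi_I^{1+\theta}\le\|\phi\|_{1+\rho\theta}^{1+\theta}\le A^{\rho\theta(1+\theta)}\le N^{\theta|I|}.$$
Exactly $\binom{b+1}{2c}$ sets have $c$ runs. Hence
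$$\mathsf E\,\hat\phi^{\,1+\theta}\le\sum_{c\ge0}\binom{b+1}{2c}N^{-\theta c}\le\cosh\bigl((b+1)N^{-\theta/2}\bigr),$$
and (3) follows from $\cosh z\le e^{z^2/2}$.

For (b), take $\theta=1$ and $A=N^{b/2}$. The variance is then at most $e^{1/2}-1$.

For (a), take $\theta=1/b$ and $A=N^{b-1}$. Since $\mathsf E\hat\phi=1$, we may view $\hat\phi$ as a density on the underlying probability space. The inequalities of Pinsker and Jensen give
$$\bigl(\mathsf E|\hat\phi-1|\bigr)^2\le2\,\mathsf E[\hat\phi\ln\hat\phi]\le\frac2\theta\ln\mathsf E\,\hat\phi^{\,1+\theta}\le b(b+1)^2N^{-1/b}.\qquad∎$$

### 2.2 Truncation Bounds

Let $B(x,R)$ be the closed Euclidean ball, and let $V_x$ be the Voronoi cell of $x$ with respect to $X$.

**Lemma 3.** *(a) If $X\subset B(0,R)$, then $\mathsf Eh^2\le4e^{R^2}$.*

*(b) For $x,z\in X$, we have $\int_{V_x}\gamma_z\le e^{-\|x-z\|^2/8}$.*

*(c) Let $f'=\sum_{z\in X'}w_z\gamma_z$ with $X'\subseteq X$. For $x,c\in X$ and $A>0$,*
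$$\int_{V_x}|f'|\cdot\mathbf 1\bigl[\,|f'|>2A\gamma_c\bigr]\le2e^{\|x-c\|^2}/A .$$

*Proof.* Part (a) follows from $\mathsf E\psi_x^2=e^{\|x\|^2}$ and the triangle inequality. For (b), if $x\neq z$, then $V_x$ lies in a halfspace at distance $\|x-z\|/2$ from $z$, and the Gaussian tail bound applies.

For (c), note that $|f'|\le2\gamma_x$ on $V_x$. The integral is therefore at most
$$2\int\gamma_x\mathbf 1[\gamma_x>A\gamma_c]\le\frac2A\int\frac{\gamma_x^2}{\gamma_c}=\frac2A\,e^{\|x-c\|^2}.\qquad∎$$

## 3 Application to the Total Variation Distance

Level $b$ of the sketch captures the part of $\mathsf E|h|$ on which $|h|/D$ lies roughly between $N^{b-k}$ and $N^b$. Larger values are too rare to be sampled, and smaller values cancel in the hash buckets.

**Theorem 4.** *Let $0<\varepsilon,\alpha\le1/2$, let $R\ge0$, and put $q=R^2+2\ln(2/\alpha)$. Set $k=\lceil200/\varepsilon\rceil$. Let $J\ge2$ be the least integer such that $\bar b=Jk$ satisfies $\bar b^2\ln\bar b\ge q$, and set $N=\bar b^{\,6\bar b}$. Then for any $P,Q\subset B(0,R)$, with probability at least $9/10$,*
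$$\bigl|\,\|F(P)-F(Q)\|_1-D_1(P,Q)\bigr|\le\varepsilon D_1(P,Q)+\alpha .$$
*The vector $G(x)$ can be computed in time*
$$d\cdot\exp\Bigl(O\bigl(\varepsilon^{-1}\sqrt{q\log q}+\varepsilon^{-2}\log(1/\varepsilon)\bigr)\Bigr).$$

*Proof.* The block of $F(P)-F(Q)$ at level $b$ is $S_bv$, where $v(u)=N^{-(b+1)}h(Y^{(b)}_u)$. If $D=0$, then $h\equiv0$ and there is nothing to prove. Otherwise define $\lambda(y)=\log_N(|h(y)|/D)$.

Condition on $b_0$ and fix a level $b$. Call a point $y$

- *light* if $\lambda(y)\le b-k$;
- *core* if $b-k+2<\lambda(y)\le b-2$;
- *heavy* if $\lambda(y)>b+2$;
- *border* otherwise.

Split $v=v^{\rm li}+v^{\rm co}+v^{\rm he}+v^{\rm bo}$ accordingly. Let $\mu_b$ and $\mu_b'$ be the contributions of the core points and of the border points to $\mathsf E|h|$. The cores of different levels are disjoint, so $\sum_b\mu_b\le D$.

*Heavy points.* By Markov's inequality, each path is heavy with probability at most $N^{-(b+2)}$. Let $\mathcal E$ be the event that no level has a heavy path. Then $\Pr[\mathcal E]\ge1-J/N$.

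*Light and border points.* We have $\mathsf E\|v^{\rm li}\|_2^2\le N^{-(b+1)}N^{b-k}D^2$. Lemma 1 therefore gives
$$\mathsf E\|S_bv^{\rm li}\|_1\le D/\sqrt N,\qquad\mathsf E\|S_bv^{\rm bo}\|_1\le\mu_b' .$$

*Core points.* Let $z=\|v^{\rm co}\|_1$, so $\mathsf Ez=\mu_b$. If $\mu_b\ge D/N$, then Lemma 2(a) applies to $|h|$ restricted to the core. The relative error it gives is at most $2\bar b^{3/2}\bar b^{-3}\le1/k$. If $\mu_b<D/N$, we use $\mathsf E|z-\mu_b|\le2\mu_b$. In both cases,
$$\mathsf E|z-\mu_b|\le\mu_b/k+2D/N .$$

Each core entry exceeds $DN^{1-k}$ in magnitude, so there are at most $zN^{k-1}/D$ of them. By Lemma 1, given the paths, the expected loss $z-\|S_bv^{\rm co}\|_1$ is at most
$$\min\{z,\;z^2/(DN)\}\le4D/N+2|z-\mu_b| .$$
To check this inequality, consider the cases $z\le2D$ and $z>2D$ separately.

Adding these bounds gives
$$\mathsf E\Bigl[\mathbf 1_{\mathcal E}\,\bigl|\|S_bv\|_1-\mu_b\bigr|\Bigr]\le\mu_b'+3\mu_b/k+11D/\sqrt N.\tag{4}$$

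*Summing the levels.* Let $\mathcal Z$ be the union of the intervals $(b-2,b+2]$ over all integers $b\equiv b_0\pmod k$. Let $\mu^*$ be the contribution of $\{\lambda\in\mathcal Z\}$ to $\mathsf E|h|$. Averaged over $b_0$, it equals $4D/k$. A border point has $\lambda\in\mathcal Z$ and is a border point for at most two levels. Thus $\sum_b\mu_b'\le2\mu^*$.

Every value $\lambda\in(-2,(J-1)k+1]$ belongs to a core or to $\mathcal Z$. Smaller values contribute at most $D/N^2$. If $D\le\alpha$, larger values contribute at most $\alpha$. If $D>\alpha$, use Lemma 3(a) and $N^{(J-1)k}\ge N^{\bar b/2}\ge e^q$ to bound their contribution by
$$\frac{\mathsf Eh^2}{DNe^q}\le\frac{\alpha^2}{DN}\le\frac DN .$$
Therefore $0\le D-\sum_b\mu_b\le\mu^*+2D/N+\alpha$.

Combine this with (4), average over $b_0$, and use $\sqrt N\ge13Jk$. We obtain
$$\mathsf E\Bigl[\mathbf 1_{\mathcal E}\,\bigl(\bigl|\|F(P)-F(Q)\|_1-D\bigr|-\alpha\bigr)_+\Bigr]\le\frac{16D}k\le0.08\,\varepsilon D.\tag{5}$$
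Markov's inequality and $J/N\le0.01$ prove the error bound.

By the minimality of $J$, either $\bar b=2k$ or $(\bar b/2)^2\ln(\bar b/2)<q$. Hence $\log N=O(\sqrt{q\log q}+k\log k)$. By Lemma 1 the running time is $O(J\bar bN^2(d+N^k))$, which is within the stated bound. ∎

**Using the paths on unbounded data.** To remove $R$, we cover the data by small balls and place path systems at their centers. The samples of different balls overlap, so we must be able to locate individual samples and discard those that belong to another ball. This requires two more lemmas.

The first combines ball growing [AP90] with the hash functions of [DIIM04].

**Lemma 5.** *Let $|X|=n\ge2$, let $r>0$, and let $\kappa\ge1$ be an integer. For some $\Gamma=2^{O(\kappa)}\log^{O(1)}n$, an algorithm running in time $O(nd\Gamma)$ does the following with probability at least $0.99$. It outputs balls $B(c_i,R_i)$ that cover $X$, with $c_i\in X$ and $r\le R_i\le rn^{1/\kappa}$. It also outputs the lists $X_i=X\cap B(c_i,16R_i)$, and each point belongs to at most $\Gamma$ lists.*

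*Proof.* Write $\nu(x,R)=|X\cap B(x,R)|$, and let $C$ be a large constant. For each $R=2^jr\le rn^{1/\kappa}$ with $j\ge0$, and each power of two $1\le s\le n$, run $\lceil C\ln n\rceil$ independent rounds.

A round builds $t=2^{\kappa+1}\lceil C\ln n\rceil$ hash tables. Each table is keyed by $\kappa+1$ independent functions
$$z\mapsto\lfloor\langle g,z\rangle/(64R)+U\rfloor,$$
where $g$ is standard Gaussian and $U$ is uniform in $[0,1]$. The round marks each point independently with probability $1/s$. Put $W=2^{8\kappa+10}t$. A marked point $c$ is kept as a center, with radius $R$, if its $t$ buckets have total size at most $sW$. Its list is found by scanning those buckets.

*Lists.* Two points at distance $\rho$ agree under one function with probability $\mathsf E(1-\rho|g_1|/(64R))_+$. This is at most $64R/\rho$, and it is at least $1/2$ when $\rho\le32R$. So, except with probability $n^{2-C}$, every pair within distance $32R$ shares a bucket. In that case all lists are correct, and every kept center has $\nu(c,32R)\le sW$.

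*Overlap.* In the same case, a point $x$ that appears in a list has $\nu(x,16R)\le sW$. This last condition is deterministic. For each $x$ that satisfies it, a Chernoff bound shows that $B(x,16R)$ contains at most $6W$ marked points, except with probability $2^{-6W}$. Summing over the $O(\log^3n)$ rounds gives the bound $\Gamma$.

*Coverage.* Fix $x$, and choose $R\in\{r,2r,4r,\dots\}$ to maximize $\nu(x,R)/R^\kappa$. Then $R\le rn^{1/\kappa}$, and $\nu(x,2^jR)\le2^{j\kappa}\nu(x,R)$ for all $j\ge0$. Choose $s$ with $s\le\nu(x,R)<2s$.

In a round with these parameters, some $c\in B(x,R)$ is marked with probability at least $1-1/e$. Fix the first such $c$, which is independent of the tables. For $j\ge1$, a point $z$ with $2^jR<\|z-x\|\le2^{j+1}R$ is at distance at least $2^{j-1}R$ from $c$. So the expected size of one bucket of $c$ is at most
$$2s\Bigl(2^\kappa+\sum_{j\ge1}2^{(j+1)\kappa}\,2^{(7-j)(\kappa+1)}\Bigr)\le2^{8\kappa+9}s .$$
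Thus $c$ is kept with probability at least $1/2$, and the round covers $x$ with probability at least $0.3$.

A union bound over points and rounds proves correctness. Each round has $n/s$ marked points in expectation, and at most $sW$ entries are scanned for each. The expected total time is therefore $O(nd\Gamma)$, and we stop the algorithm at a large constant multiple of this bound. ∎

The second lemma analyzes the product Cauchy estimator of Indyk and McGregor [IM08] for tensors of any order.

**Lemma 6.** *Let $T\in\mathbb R^{[N]^a}$ with $a\ge1$. Let $\xi=\sum_uT(u)\prod_{t=1}^aC_t(u_t)$, where the $C_t(i)$ are independent standard Cauchy variables. With probability at least $4/5$,*
$$\frac{\|T\|_1}{100\cdot2^a}\le|\xi|\le20\,(\ln(20aN))^a\,\|T\|_1 .$$

*Proof.* With probability at least $19/20$, all $aN$ variables have magnitude at most $z=20aN$. Also $\mathsf E[|C|\mathbf 1_{|C|\le z}]=\ln(1+z^2)/\pi\le\ln z$. By Markov's inequality, the upper bound holds with probability at least $9/10$.

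For $T\neq0$, we show by induction on $a$ that $\mathsf E|\xi|^{-1/2}\le2^{a/2}\|T\|_1^{-1/2}$. This is trivial for $a=0$. Let $T_i$ be the nonzero slices in the first coordinate, and let $\xi_i$ be their estimators. Given the $\xi_i$, the variable $\xi$ is distributed as $C\sum_i|\xi_i|$, and $\mathsf E|C|^{-1/2}=\sqrt2$. By convexity,
$$\Bigl(\frac{\sum_i|\xi_i|}{\|T\|_1}\Bigr)^{-1/2}\le\sum_i\frac{\|T_i\|_1}{\|T\|_1}\Bigl(\frac{|\xi_i|}{\|T_i\|_1}\Bigr)^{-1/2}.$$
Taking expectations completes the induction. Markov's inequality now gives the lower bound with probability at least $9/10$. ∎

**Theorem 7.** *Let $P,Q\subset\mathbb R^d$ be arbitrary point sets with $|P\cup Q|=n\ge2$. Let $0<\alpha\le\varepsilon\le1/2$ and $L=\ln(n/\alpha)$. There is an algorithm that, with probability at least $9/10$, returns $\tilde D$ with*
$$|\tilde D-D_1(P,Q)|\le\varepsilon D_1(P,Q)+\alpha .$$
*Its running time is*
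$$\varepsilon^{-2}\,d\,n^{1+O(1/\log L)}\exp\bigl(O(L^{3/4}\log L)\bigr).$$

*Proof.* Set
$$m=\Bigl\lceil\frac{10^4}{\varepsilon^2}\Bigr\rceil,\quad\beta=\frac{\alpha}{10^4nm},\quad r^2=\ln\frac1\beta,\quad\kappa=\Bigl\lceil\frac{16\ln n}{\ln L}\Bigr\rceil,\quad b=\lceil L^{3/8}\rceil .$$
Apply Lemma 5 and condition on its success. Assign each point to one ball containing it, and discard the unused balls. At most $n$ balls remain, and $L+1\le r^2\le R_i^2=O(L^{9/8})$.

Let $\Omega_i$ be the union of the cells $V_x$ of the points assigned to ball $i$. These regions partition $\mathbb R^d$ up to a null set. Define
$$f_i=\sum_{x\in X_i}w_x\gamma_x,\qquad h_i(y)=\frac{f_i(c_i+y)}{\gamma(y)}=\sum_{x\in X_i}w_x\psi_{x-c_i}(y).$$
If $\|x-c_i\|\le13R_i$, then every point of $X\setminus X_i$ is farther than $3R_i$ from $x$. For such $x$, Lemma 3(b) gives
$$\int_{V_x}|f-f_i|\le2\beta.\tag{6}$$

For ball $i$, draw $m$ independent path systems of length $b$ and width $N_i=\lceil e^{8R_i^2/b}\rceil$. Since $b^2\le4R_i^2$ and $b\le R_i^2$,
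$$N_i\ge(b+1)^2,\qquad N_i^{b/2}\ge e^{4R_i^2},\qquad N_i^{b+1}\le e^{18R_i^2}.\tag{7}$$

A *sample* is a triple $s=(i,j,u)$ consisting of a ball, one of its systems, and a path. Its location is $y_s=c_i+Y_u$, and its value is $T(s)=h_i(Y_u)/(mN_i^{b+1})$. Let $\chi(s)=\mathbf 1[y_s\in\Omega_i]$ and
$$\hat D=\sum_s\chi(s)|T(s)| .$$
We show that $\hat D$ is close to $D$, and then estimate $\hat D$ without listing the samples.

*Step 1: $\hat D$ is close to $D$.* We have $\mathsf E\hat D=\sum_i\int_{\Omega_i}|f_i|$. By (6), this is within $2n\beta$ of $D$.

Let $\phi_i(y)=|h_i(y)|$ if $c_i+y\in\Omega_i$ and $|h_i(y)|\le2e^{2R_i^2}$, and let $\phi_i(y)=0$ otherwise. Let $\hat D_0\le\hat D$ be the sum over $i$ of the average of the $m$ copies of $\hat\phi_i$. Lemma 3(c) with $A=e^{2R_i^2}$ gives $\mathsf E[\hat D-\hat D_0]\le2n\beta$.

The function $\phi_i+\beta$ is at most $3e^{2R_i^2}$ and has mean at least $e^{-R_i^2}$. By (7), Lemma 2(b) applies to it. Hence $\hat\phi_i$ has standard deviation at most $\mathsf E\phi_i+\beta$. Summing over $i$,
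$$\mathsf E|\hat D_0-\mathsf E\hat D_0|\le(D+3n\beta)/\sqrt m .$$
Altogether,
$$\mathsf E|\hat D-D|\le D/\sqrt m+9n\beta\le(\varepsilon D+\alpha)/100 .$$
So, with probability at least $0.98$,
$$|\hat D-D|\le(\varepsilon D+\alpha)/2.\tag{8}$$

*Step 2: the total mass of the samples is small.* Restricting $f$ to $X_i$ can destroy cancellations near the edge of that list, so $\int|f_i|$ may be far larger than $D$. We show that the samples do not reach that far.

Call $s=(i,j,u)$ *stray* if $y_s\in V_x$ for some $x$ with $\|x-c_i\|>13R_i$. By Lemma 3(b) and (7), the expected number of stray samples is at most
$$\sum_ime^{18R_i^2}\cdot ne^{-21R_i^2}\le n^2m\beta^3<0.01 .$$
By (6) and the overlap bound, the other samples have expected total magnitude
$$\sum_i\ \sum_{x:\|x-c_i\|\le13R_i}\int_{V_x}|f_i|\le\Gamma\sum_x\Bigl(\int_{V_x}|f|+2\beta\Bigr)\le\Gamma(D+\alpha).$$
So, with probability at least $0.98$,
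$$\|T\|_1\le100\,\Gamma(D+\alpha).\tag{9}$$

*Step 3: importance sampling.* Fix path systems that satisfy (8) and (9), and let $N=\max_iN_i$. Arrange the samples as the leaves of a tree of depth $b+2$. The root branches on $(i,j)$, and the following layers branch on $u_0,\dots,u_b$. For a node $v$, let $W_v$ be the sum of $|T(s)|$ over the leaves below it.

The leaves below any internal node other than the root form a tensor. Let $\tilde W_v$ be the median of $\ell$ independent copies of $|\xi|$ from Lemma 6, applied to this tensor. At a leaf, let $\tilde W_v=W_v$. All nodes use the same $\ell$ families of Cauchy variables, and estimates are computed only when needed.

By (7), the tree has $e^{O(L^{9/8})}$ nodes. Take $\ell=O(L^{9/8})$ large enough. Chernoff and union bounds show that, with probability at least $0.99$, every estimate satisfies
$$W_v/\Lambda\le\tilde W_v\le\Lambda W_v,\qquad\text{where }\Lambda=100\,(\ln(20(b+1)N))^{b+1}.$$

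If all children of the root have estimate zero, return $0$. Otherwise walk down from the root, as in [JVV86], choosing each child with probability proportional to its estimate. The walk computes the exact probability $\pi(s)$ of the leaf it reaches. Each step loses at most a factor $\Lambda^2$, so
$$\pi(s)\ge\Lambda^{-(2b+4)}|T(s)|/\|T\|_1 .$$

The variable $\chi(s)|T(s)|/\pi(s)$ has mean $\hat D$. By (8) and (9), its second moment is at most
$$\Lambda^{2b+4}\|T\|_1\hat D\le200\,\Gamma\Lambda^{2b+4}(D+\alpha)^2 .$$
Let $\tilde D$ be its average over $O(\Gamma\Lambda^{2b+4}/\varepsilon^2)$ independent walks. By Chebyshev's inequality, $|\tilde D-\hat D|\le\varepsilon(D+\alpha)/2$ with probability at least $0.99$. Together with (8), this proves the error bound. The failure probabilities sum to less than $1/10$.

*Running time.* By (1), each point of $X_i$ contributes to $\xi$ through a chain of at most $b$ matrix–vector products. One estimate therefore costs $O(\ell bN^2d|X_i|)$.

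The children of the root are estimated once, and their lists have total size at most $m\Gamma n$. Each walk then needs a binary search at the root and at most $(b+1)N$ further estimates. It evaluates $\chi(s)$ by scanning $X$ for the point nearest to $y_s$. The total time is
$$\varepsilon^{-2}nd\cdot\Gamma\Lambda^{2b+4}N^3L^{O(1)} .$$
Finally, $\Gamma=n^{O(1/\log L)}\log^{O(1)}n$, while $\log N=O(L^{3/4})$ and $\log\Lambda^{2b+4}=O(L^{3/4}\log L)$. ∎

## 4 Extensions and Data Analysis Implications

In this section the data lie in $B(0,R)$, and $F$ is the embedding of Theorem 4.

### 4.1 Streams and Families of Density Estimates

Indyk [Ind06] showed that the median magnitude of $O(\varepsilon^{-2})$ Cauchy projections estimates an $\ell_1$ norm within a factor $1\pm\varepsilon$, with probability $9/10$. Apply these projections after $G$, and take the median of $O(\log(1/\delta))$ independent copies of the whole construction.

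Each point set is then represented by $O(\varepsilon^{-2}\log(1/\delta))$ reals, apart from the shared randomness. Two such representations determine $D_1$ within $O(\varepsilon D_1+\alpha)$, with probability $1-\delta$.

By storing the unnormalized sum and the total weight, we can insert points, delete points and merge data sets. For $M$ point sets, taking $\delta=1/(10M^2)$ gives all pairwise distances in time $O(\varepsilon^{-2}M^2\log M)$ after sketching. This extends the all-pairs result of [MS08] to Gaussian kernels in any dimension, up to the additive term.

### 4.2 LSH for Point Sets

Consider point sets $P_1,\dots,P_M$ and a fixed query $Q$, and take $\alpha\le1/M$. Concatenate $t=O(\varepsilon^{-2}\log M)$ independent copies of $F$, each scaled by $1/t$.

For a pair at distance $D$, inequality (5) shows that one copy satisfies
$$\mathsf E\min\{\|F(P_i)-F(Q)\|_1,\,D\}\ge(1-\varepsilon/2)D-\alpha .$$
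By Hoeffding's inequality, with probability $0.99$ each of the $M$ embedded distances is at least $(1-\varepsilon)D_1(P_i,Q)-\alpha$.

For the true nearest neighbor, all $t$ events $\mathcal E$ hold except with probability $tJ/N$. This is below $0.01$, because $\ln M\le q\le\bar b^3$ and $N=\bar b^{\,6\bar b}$. By (5) and Markov's inequality, its embedded distance is at most $(1+\varepsilon)D+\alpha$ with probability at least $0.91$.

Thus, with probability $9/10$, every $c$-approximate nearest neighbor $\hat P$ in $\ell_1$ satisfies
$$D_1(\hat P,Q)\le c(1+4\varepsilon)\min_iD_1(P_i,Q)+4c\alpha .$$
It can be found with any $\ell_1$ data structure, such as locality sensitive hashing [HIM12].

## References

- [ABG26] K. Anand, A. Benford, H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088.
- [AKK+20] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.
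- [AP90] B. Awerbuch, D. Peleg. Sparse partitions. FOCS 1990.
- [AVW16] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter. SODA 2016; arXiv:1506.01799.
- [BCFM26] A. Bhattacharyya, G. Cormode, Y. Fu, K. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707.
- [BFS25] A. Bhattacharyya, W. Feng, P. Srivastava. Approximating the total variation distance between Gaussians. arXiv:2503.11099.
- [DIIM04] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- [FFYZ26] W. Feng, Y. Fu, M. Yang, A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839.
- [FGJW23] W. Feng, H. Guo, M. Jerrum, J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. TheoretiCS, 2023.
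- [Hay11] M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. IEEE Trans. Inf. Theory, 2011.
- [HIM12] S. Har-Peled, P. Indyk, R. Motwani. Approximate nearest neighbor: towards removing the curse of dimensionality. Theory of Computing, 2012.
- [IM08] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. SODA 2008.
- [Ind06] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.
- [JB12] A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.
- [JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci., 1986.
- [LWY21] Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. arXiv:2104.12946.
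- [MS08] S. Mahalanabis, D. Štefankovič. Approximating $L_1$-distances between mixture distributions using random projections. arXiv:0804.1170.
- [Nel73] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.
- [Pag13] R. Pagh. Compressed matrix multiplication. ACM Trans. Comput. Theory, 2013.
- [PT20] J. Phillips, W. M. Tai. The GaussianSketch for almost relative error kernel distance. APPROX/RANDOM 2020; arXiv:1811.04136.
- [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018; arXiv:1803.00904.
- [SW24] W. Swartworth, D. Woodruff. Fast sampling based sketches for tensors. arXiv:2406.06735.
- [VO74] A. Viterbi, J. Omura. Trellis encoding of memoryless discrete-time sources with a fidelity criterion. IEEE Trans. Inf. Theory, 1974.
- [VZ12] E. Verbin, Q. Zhang. Rademacher-sketch: a dimensionality-reducing embedding for sum-product norms, with an application to earth-mover distance. ICALP 2012.

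## A Hellinger Distance and KL Divergence

The Hitting Set problem takes two lists of $n$ subsets of a universe of size $c\log n$. It asks whether some set in the first list meets every set in the second. The *Hitting Set Conjecture* [AVW16] states that there is no $\delta>0$ for which this can be decided in time $O(n^{2-\delta})$ for every constant $c$. We assume it for randomized algorithms.

We use the following reduction of Rubinstein [Rub18, Theorem 3.1 and the proof of Theorem 4.1], after rescaling. For every constant $T\ge2$ there is a constant $\Sigma\ge2$ with this property. Given sets $I,I'\subseteq[m]$ and a string $\mu$ of $O(m\log T/T)$ bits, one can compute points $a_{I,\mu}$ and $z_{I'}$ in time and dimension $m^{O(1)}$. They have norm at most $\sqrt\Sigma$. The quantity $\min_\mu\|a_{I,\mu}-z_{I'}\|^2$ equals $\Sigma-1$ if $I\cap I'=\emptyset$, and is at least $\Sigma$ otherwise.

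For densities $p,p'$, recall that
$$\mathrm H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\,\|\,p')\le\int\frac{(p-p')^2}{p'}.\tag{10}$$

**Theorem 8.** *Let $\Delta$ be either $\mathrm H^2(\mathrm{kde}_P,\mathrm{kde}_Q)$ or $\mathrm{KL}(\mathrm{kde}_P\|\mathrm{kde}_Q)$. Under the Hitting Set Conjecture, for every $\delta\in(0,1)$ there is a constant $C$ such that no algorithm running in time $n^{2-\delta}d^{O(1)}$ estimates $\Delta$ within $\Delta/2+n^{-C}$, with probability $9/10$, on all weighted $n$-point inputs. This holds even for inputs of radius $C\sqrt{\log n}$.*

*Proof.* Suppose that for some $\delta$ such an algorithm exists for every $C$. Take a Hitting Set instance with any constant $c$, and choose $T$ so that there are at most $n^{\delta/4}$ strings $\mu$.

Let $A$ consist of the points $a_{I,\mu}$ for the second list, and let $B$ consist of the points $z_{I'}$ for the first, counted with multiplicity. Scale all points by $s=\sqrt{C'\ln n}$, where $C'$ is large in terms of $\Sigma$. Put $\omega=\exp(-s^2(\Sigma-\tfrac12)/2)$.

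Let $P$ be uniform on $A$. Let $Q$ be the mixture of $P$, with weight $1-\omega$, and the uniform distribution on $B$, with weight $\omega$. Write $p=\mathrm{kde}_P$ and $p'=\mathrm{kde}_Q$, and note that $|A|\le n^2$.

*Suppose a hitting set exists.* Then some $z\in B$ is at distance at least $s\sqrt\Sigma$ from all of $A$. Let $t=\sqrt{2\ln(2n^2)}$ and
$$E=\{y:\langle y-z,a-z\rangle\le t\|a-z\|\text{ for all }a\in A\}.$$
A union bound gives $\int_E\gamma_z\ge1/2$, so $\int_Ep'\ge\omega/(2n)$. On the other hand,
$$\int_Ep\le e^{-(s\sqrt\Sigma-t)^2/2}\le\omega\,e^{-s^2/4+st\sqrt\Sigma}\le\frac\omega{8n}.$$
The triangle inequality in $L_2(E)$ and (10) give
$$\Delta\ge\Bigl(\sqrt{\omega/(2n)}-\sqrt{\omega/(8n)}\Bigr)^2=\frac{\omega}{8n}.$$

*Suppose no hitting set exists.* Then each $z\in B$ has some $a\in A$ with $\|z-a\|^2=s^2(\Sigma-1)$. Let $\tau=1/(4\Sigma)$. Since $p'\ge\omega\gamma_z/n$ and $p'\ge\gamma_a/(2n^2)$, we have $p'\ge(\omega\gamma_z)^{1-\tau}\gamma_a^\tau/(2n^2)$. Hence
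$$\omega^2\int\frac{\gamma_z^2}{p'}\le2n^2\omega^{1+\tau}e^{\tau(1+\tau)s^2(\Sigma-1)/2}\le2n^2\omega\,e^{-s^2/(32\Sigma)} .$$
Moreover, $(p-p')^2\le\omega^2\bigl(p^2+\frac1n\sum_{z\in B}\gamma_z^2\bigr)$ and $p'\ge p/2$. By (10),
$$\Delta\le2\omega^2+2n^2\omega\,e^{-s^2/(32\Sigma)}\le\omega/n^{10}.$$

An estimate within $\Delta/2+\omega/n^{10}$ separates the two cases, and $\omega/n^{10}=n^{-O(1)}$. The instance has $O(n^{1+\delta/4})$ points, radius $O(\sqrt{\log n})$ and polylogarithmic dimension. The assumed algorithm therefore decides Hitting Set in time $O(n^{2-\delta/2})$ for every $c$, contradicting the conjecture. ∎
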